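# The Exact Rate of Learning Growth Optimal Investment with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Growth optimal investment with proportional transaction costs is studied when the returns of $d$ assets form a homogeneous Markov process with unknown kernel. Neither stationarity nor ergodicity is assumed. We construct one empirical strategy that is almost surely optimal for every Feller kernel, and we determine the minimax loss of growth rate, including its constant. For dynamics with smoothness $s\ge1$ and Lipschitz constant $L>1$, the loss after $n$ periods is asymptotic to $\kappa d\log L/(s\log n)$, where $\kappa$ is an explicit function of the commission. Our strategy attains this without knowing $s$ or $L$. Without costs, the loss in the same markets decays like a power of $n$. Thus any positive commission raises the sample complexity from polynomial to exponential. For Hölder kernels it becomes doubly exponential, and a single threshold in the kernel makes learning impossible.

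## 1 Introduction

This paper asks how much growth an investor loses by having to learn the market from its past, when every trade carries a proportional commission. Without transaction costs the subject is well developed. Algoet and Cover [2] identified the best strategy for a known distribution. Algoet [1] and Györfi, Lugosi and Udina [6] attained its growth rate from data alone.

Less is known when trading is costly. Blum and Kalai [4] competed with constantly rebalanced portfolios. Iyengar [9] learned the optimal growth rate for two assets with i.i.d. returns. Schäfer [16] maximized the expected growth rate in a known stationary Markov market. Györfi and Vajda [7] obtained almost sure optimality in every known homogeneous Markov market with bounded returns, and asked for a data driven counterpart. Györfi and Walk [8] gave consistent empirical strategies under additional conditions on the chain. Recently Lee [12] obtained logarithmic cumulative regret in parametric mean reverting diffusion models. To our knowledge, the best possible rate in nonparametric Markov markets has not been determined.

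We answer the question of Györfi and Vajda for all Feller kernels, and show that under their hypotheses alone the answer is negative. Our main result is the exact price of learning. If the dynamics has smoothness $s\ge1$ and Lipschitz constant $L>1$, the minimax loss of growth rate is
$$
(1+o(1))\,\frac{d\log L}{s\log n}\,\log\frac{d}{1+(d-1)\theta}.
$$
Here $\theta<1$ is the fraction of capital that survives a transfer between two assets. The rate is logarithmic for the following reason. Without costs, a forecast for one period is enough. With costs, a loss of at most $\varepsilon$ can require forecasts over order $1/\varepsilon$ periods, and each period may multiply the estimation error by $L$.

Several ingredients have precedents. Logarithmic prediction horizons for chaotic signals appear in Farmer and Sidorowich [5] and in Viswanath, Liang and Serkh [18]. Maran et al. [14] showed that regret in episodic Lipschitz control can be exponential in the episode length. Lookahead blocks, and regularization at their ends, are used in online optimization by Lin et al. [13] and by Shi, Lin and Jiao [17]. We also use the pooling of experts [4,7], the sampling of random maps of Ng and Jordan [15], and the shadow prices of Jouini and Kallal [10].

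Section 2 describes the market and the loss. Section 3 sets up an auxiliary control problem, and Section 4 contains the strategy and the theorems. Section 5 is a summary, and Section 6 gives the proofs.

## 2 Mathematical Setup: Learning with Transaction Cost

There are $d\ge2$ assets. The return vector $\mathbf X_n$ of period $n$ lies in $K=[a_1,a_2]^d$, where $0<a_1<1<a_2$. We write $\|\cdot\|$ for the Euclidean norm, $|\mathbf y|=\sum_jy^{(j)}$, $\mathbf 1=(1,\dots,1)$, and $\Delta_d$ for the simplex. A strategy $\mathbf B$ is a sequence of Borel functions $\mathbf b_n=\mathbf b_n(\mathbf X_1^{n-1})\in\Delta_d$.

Selling one dollar of an asset yields $1-c_s$, and buying one dollar costs $1+c_p$. We assume
$$\theta=\frac{1-c_s}{1+c_p}\in(0,1).$$
Dollar holdings $\mathbf y$ can be rearranged into $\mathbf y'$, possibly with money left over, exactly when $\sum_j(y'^{(j)}-y^{(j)})^+\le\theta\sum_j(y^{(j)}-y'^{(j)})^+$. Equivalently,
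$$
\langle\mathbf q,\mathbf y'\rangle\le\langle\mathbf q,\mathbf y\rangle\quad\text{for all }\mathbf q\in Q:=[\theta,1]^d. \tag{1}
$$
Hence a move from proportions $\mathbf a$ to proportions $\mathbf b$ multiplies the wealth by
$$
w(\mathbf a,\mathbf b)=\min_{\mathbf q\in Q}\frac{\langle\mathbf q,\mathbf a\rangle}{\langle\mathbf q,\mathbf b\rangle}\in[\theta,1].
$$
This is the cost factor of [7]. Let $\mathbf b\circ\mathbf x$ have components $b^{(j)}x^{(j)}/\langle\mathbf b,\mathbf x\rangle$. The wealth $S_n=S_n(\mathbf B)$ is given by
$$
S_1=\langle\mathbf b_1,\mathbf X_1\rangle,\qquad S_{n+1}=S_n\,w(\mathbf b_n\circ\mathbf X_n,\mathbf b_{n+1})\,\langle\mathbf b_{n+1},\mathbf X_{n+1}\rangle .
$$
The holdings at the end of period $n$ are $\mathbf Y_n=S_n\,(\mathbf b_n\circ\mathbf X_n)$.

*Remark 1.* Let $\mathbf B^{(k)}$ be strategies with positive weights $\pi_k$, where $\sum_k\pi_k\le1$. Their *pool* chooses the portfolio proportional to the weighted sum of their holdings after trading. Since (1) is linear, the holdings of the pool equal $\sum_k\pi_k\mathbf Y_n^{(k)}$ times a factor of at least one.

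A *market* is a homogeneous first order Markov process on $K$, with kernel $P_{\mathbf x}$ and an arbitrary initial distribution. The kernel is *Feller* if $\mathbf x\mapsto P_{\mathbf x}$ is weakly continuous. Let $W(\mu,\nu)$ be the Wasserstein distance, the least mean Euclidean distance in a coupling of $\mu$ and $\nu$. Given $L>1$ and $M>0$, we consider the following classes of markets.

1. The class $\mathcal P_1$ is defined by $W(P_{\mathbf x},P_{\mathbf x'})\le L\|\mathbf x-\mathbf x'\|$.
2. For $s>1$, the class $\mathcal P_s$ requires in addition that $P_{\mathbf x}$ be the law of $f(\mathbf x)$, for a random map $f:K\to K$ with $C^s$ norm at most $M$.
3. For $0<s<1$, the class $\mathcal P_s$ is defined by $W(P_{\mathbf x},P_{\mathbf x'})\le M\|\mathbf x-\mathbf x'\|^s$.
4. The threshold class $\mathcal T$ requires $W(P_{\mathbf x},P_{\mathbf x'})\le M\|\mathbf x-\mathbf x'\|$ separately on $\{|\mathbf x|>d\}$ and on $\{|\mathbf x|\le d\}$.

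With $r=\lceil s\rceil$, the $C^s$ norm bounds the derivatives of order less than $r$, and the Hölder constants of exponent $s-r+1$ of those of order $r-1$. These classes contain nonlinear autoregressions whose noise may be continuous, discrete or absent. In $\mathcal T$ the dynamics may change according to whether the average asset has just risen.

The loss of $\hat{\mathbf B}$ against $\mathbf B$, and the minimax loss in a class $\mathcal P$, are
$$
\mathrm{Loss}_n(\hat{\mathbf B},\mathbf B)=\frac1n\log S_n(\mathbf B)-\frac1n\log S_n(\hat{\mathbf B}),
\qquad
\mathcal L_n(\mathcal P)=\inf_{\hat{\mathbf B}}\ \sup_{\mathcal P}\ \sup_{\mathbf B}\ \mathbb E\,\mathrm{Loss}_n(\hat{\mathbf B},\mathbf B).
$$
Thus $\mathbf B$ may use the true kernel, while $\hat{\mathbf B}$ may not.

*Remark 2.* Without costs, a standard argument gives polynomial rates in all these classes. Divide $K$ into $N^d$ congruent cubes and split them along the threshold. Pool, over all $N$, the rules that assign to each piece a portfolio from the grid of mesh $1/N$. Weights with $\log(1/\pi)=O(N^d\log N)$ are available. Put $\beta=\min\{s,1\}$, or $\beta=1$ for $\mathcal T$. From the second period on, one such rule is within $O(N^{-\beta})$ of the largest conditional expected log-return. Hence the expected loss is
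$$O\Big(\min_{N\ge2}\{N^{-\beta}+N^d\log N/n\}\Big)=O\big((\log n/n)^{\beta/(d+\beta)}\big).$$

## 3 The Related Finite Horizon Control Problem

An estimated kernel is reliable only over a limited horizon. We therefore plan in blocks, and reward diversification at the end of each block. Put
$$
D=\frac d{1+(d-1)\theta},\qquad \kappa=\log D,\qquad
\psi(\mathbf a)=\frac1{D(1-\theta)}\sum_{j=1}^d\log\big(\theta+(1-\theta)a^{(j)}\big).
$$
For a kernel $P$, define $F_0(\mathbf a,\mathbf x)=\psi(\mathbf a)$ and, for $k\ge1$,
$$
\begin{aligned}
T_k(\mathbf b,\mathbf x')&=\log\langle\mathbf b,\mathbf x'\rangle+F_{k-1}(\mathbf b\circ\mathbf x',\mathbf x'),\\
F_k(\mathbf a,\mathbf x)&=\max_{\mathbf b\in\Delta_d}\Big\{\log w(\mathbf a,\mathbf b)+\int T_k(\mathbf b,\mathbf x')\,P_{\mathbf x}(d\mathbf x')\Big\}.
\end{aligned}\tag{2}
$$
These are the Bellman equations for maximizing the expected terminal value of
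$$G(\mathbf y)=\log|\mathbf y|+\psi(\mathbf y/|\mathbf y|).$$

*Remark 3.* The functions $\psi$ and $\log w$ are Lipschitz. By (2), $F_k$ and $T_k$ are therefore $C$-Lipschitz in their first argument, and $|T_k|\le Ck$. The constant $C$ does not depend on $k$ or $P$.

Given a horizon $H$ and a model kernel $\hat P$, let $\hat F_k$ solve (2) for $\hat P$. The *expert* $\mathbf B^{H,\hat P}$ starts with the uniform portfolio. At time $n=1+iH+j$, where $0\le j<H$, it takes for $\mathbf b_{n+1}$ the lexicographically first maximizer in the definition of $\hat F_{H-j}(\mathbf b_n\circ\mathbf X_n,\mathbf X_n)$. This choice is Borel, since the objective is continuous in $\mathbf b$ and Borel in the state.

## 4 An Empirical Portfolio Selection Algorithm and Its Optimal Rate

For positive integers $N$ and $r$, partition $K$ into $N^d$ congruent *cells*, and refine these into a total of $N^{rd}$ congruent *subcells*. Let $[\mathbf x]$ be the centre of the subcell of $\mathbf x$.

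Let $\mathcal G_{N,r}$ consist of the maps that, on each cell $A$, send $\mathbf x$ to the projection of $p_A([\mathbf x])$ onto $K$. Here $p_A$ is a polynomial map of degree less than $r$, whose coefficients are multiples of $N^{-r}$ in $[-N,N]$. For fixed $r$,
$$\log\#\mathcal G_{N,r}=O(N^d\log N).\tag{3}$$
An $(N,r,m)$-*model* is a kernel that moves from $\mathbf x$ to $g_i(\mathbf x)$ with probability $1/m$ for each $i$, where $g_1,\dots,g_m\in\mathcal G_{N,r}$.

**Strategy $\tilde{\mathbf B}$.** Pool the experts $\mathbf B^{H,\hat P}$ over all $H,N,r,m\ge1$ and all $(g_1,\dots,g_m)\in\mathcal G_{N,r}^m$, with weights
$$
\pi=\frac1{8(HNrm)^2\,(\#\mathcal G_{N,r})^m}.
$$
The weights sum to less than one. The strategy depends only on $K$ and $\theta$.

**Theorem 1.** *Assume*

*(i) that $\{\mathbf X_n\}$ is a homogeneous first order Markov process on $K$,*

*(ii) and that its kernel is Feller.*

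*Then, for every strategy $\mathbf B$,*
$$\limsup_{n\to\infty}\mathrm{Loss}_n(\tilde{\mathbf B},\mathbf B)\le0\quad a.s.$$

The rate in $\mathcal P_s$ is governed by the prediction horizon
$$
h_n=\frac{s\log n}{d\log L}\quad(s\ge1),\qquad\qquad h_n=\frac{\log\log n}{\log(1/s)}\quad(0<s<1).
$$

**Theorem 2.** *For every $s>0$, every market in $\mathcal P_s$ and every strategy $\mathbf B$,*
$$\limsup_{n\to\infty}h_n\,\mathrm{Loss}_n(\tilde{\mathbf B},\mathbf B)\le\kappa\quad a.s.$$
*Moreover, $\mathbb E\,\mathrm{Loss}_n(\tilde{\mathbf B},\mathbf B)\le(\kappa+o(1))/h_n$, uniformly over $\mathcal P_s$ and $\mathbf B$.*

Neither the rate nor the constant can be improved.

**Theorem 3.** *Fix $s>0$ and $L>1$, and let $M$ be sufficiently large. For every strategy $\hat{\mathbf B}$ there are a market in $\mathcal P_s$ and a strategy $\mathbf B$ such that*
$$\liminf_{n\to\infty}h_n\,\mathrm{Loss}_n(\hat{\mathbf B},\mathbf B)\ge\kappa\quad a.s.$$
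*Furthermore,*
$$\lim_{n\to\infty}h_n\,\mathcal L_n(\mathcal P_s)=\kappa.$$
*The limit is the same if $\mathcal P_s$ is restricted to stationary ergodic markets.*

Condition (ii) of Theorem 1 cannot be dropped, even for a class that is easy to learn without costs.

**Theorem 4.** *If $M$ is sufficiently large, there is a $c>0$ with the following property. For every strategy $\hat{\mathbf B}$ there are a market in $\mathcal T$ and a strategy $\mathbf B$ such that*
$$\liminf_{n\to\infty}\mathrm{Loss}_n(\hat{\mathbf B},\mathbf B)\ge c\quad a.s.$$

*Remark 4.* For $s\ge1$, reaching minimax loss $\varepsilon$ takes $\exp\{(1+o(1))\kappa d\log L/(s\varepsilon)\}$ periods as $\varepsilon\to0$. For small commissions, $\kappa\approx(1-1/d)(c_s+c_p)$.

*Remark 5.* The first lower bound in Theorem 3 holds in one fixed market for all large $n$. The stationary markets in the second depend on $n$. They are finite chains with a state of mean return time $O(h_n)$, so the learner sees many regenerations.

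*Remark 6.* If the kernel is $1$-Lipschitz for $W$, or Lipschitz in total variation, the same strategy has loss at most $O(n^{-1/(8d+17)})$, almost surely and in expectation. We have not optimized this exponent.

## 5 Summary

We constructed a single empirical strategy that is almost surely growth optimal in all Feller markets. It is also asymptotically minimax, with the exact constant, on the scale $\mathcal P_s$. Table 1 shows the effect of the commission. Finding a computationally efficient version, and the best exponent in Remark 6, remain open problems.

**Table 1.** Minimax loss of growth rate after $n$ periods

| Class | No cost | Any positive cost |
|---|---|---|
| $\mathcal P_s$, $s\ge1$ | $O((\log n/n)^{1/(d+1)})$ | $\sim\kappa d\log L/(s\log n)$ |
| $\mathcal P_s$, $s<1$ | $O((\log n/n)^{s/(d+s)})$ | $\sim\kappa\log(1/s)/\log\log n$ |
| $\mathcal T$ | $O((\log n/n)^{1/(d+1)})$ | does not tend to $0$ |

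## 6 Proofs

Constants $C$ may change from line to line. They depend only on $d,\theta,K$, and on $r,s,L,M$ where these occur. We use two standard results.

- **The Hoeffding–Azuma inequality [3].** A sum of $m$ martingale differences, each bounded in absolute value by $c$, exceeds $u>0$ with probability at most $e^{-u^2/(2mc^2)}$.
- **Kirszbraun's theorem [11].** A Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant.

### 6.1 Upper bounds

For nonzero holdings $\mathbf y$ and $\mathbf y'$, put
$$\Phi(\mathbf y,\mathbf y')=\log\max_{\mathbf q\in Q}\frac{\langle\mathbf q,\mathbf y'\rangle}{\langle\mathbf q,\mathbf y\rangle}.$$
By (1), $\mathbf y$ can be rearranged into $e^{-\Phi(\mathbf y,\mathbf y')}\mathbf y'$. Also,
$$0\le\Phi(\mathbf y,\mathbf y')-\log(|\mathbf y'|/|\mathbf y|)\le\log(1/\theta).\tag{4}$$

**Lemma 1.** *If $A\ge1$, $|\mathbf y'|\le e^A|\mathbf y|$ and $0<\lambda\le1/2$, then*
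$$
\Phi(\mathbf y,\mathbf y')\le\kappa+\frac{G((1-\lambda)\mathbf y+\lambda\mathbf y')-G(\mathbf y)}\lambda+C\lambda A^2 .
$$

*Proof.* By scaling, assume $|\mathbf y|=1$. Then $\langle\nabla G(\mathbf y),\mathbf y\rangle=1$ and
$$
\partial_jG(\mathbf y)=\frac1{D(\theta+(1-\theta)y^{(j)})}+1-\frac1D\sum_i\frac{y^{(i)}}{\theta+(1-\theta)y^{(i)}}.
$$
The sum is concave and symmetric on $\Delta_d$. Its maximum is therefore its value at the uniform vector, which is $D$. Hence
$$
\partial_jG(\mathbf y)\ge\frac1{D(\theta+(1-\theta)y^{(j)})}\ge\frac1D.\tag{5}
$$
In particular, by scaling, $G$ is everywhere increasing in each variable.

Put $\gamma=\langle\nabla G(\mathbf y),\mathbf y'\rangle$. For $\mathbf q\in Q$ and each $j$ we have $\langle\mathbf q,\mathbf y\rangle\ge q^{(j)}(\theta+(1-\theta)y^{(j)})$. So (5) gives $\langle\mathbf q,\mathbf y'\rangle/\langle\mathbf q,\mathbf y\rangle\le D\gamma$, that is,
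$$\Phi(\mathbf y,\mathbf y')\le\kappa+\log\gamma .$$

Now truncate. Let $\bar\gamma=\min\{\gamma,1+\log^+\gamma\}$ and $\mathbf y''=(\bar\gamma/\gamma)\mathbf y'$. Then $\bar\gamma-1\ge\log\gamma$. By (5) and $\gamma\le Ce^A$, we also have $|\mathbf y''|\le D\bar\gamma\le CA$. The second derivatives of $G$ are bounded on the nonnegative vectors with sum at least $1/2$. Monotonicity and Taylor's formula yield
$$
G((1-\lambda)\mathbf y+\lambda\mathbf y')-G(\mathbf y)\ \ge\ G(\mathbf y+\lambda(\mathbf y''-\mathbf y))-G(\mathbf y)\ \ge\ \lambda(\bar\gamma-1)-C\lambda^2A^2 .
$$
Combining these inequalities proves the lemma. ∎

From now on, $F_k$ and $T_k$ belong to the true kernel $P$. The error of a model is
$$
e_H(\hat P)=\sup_{k\le H,\ \mathbf b,\ \mathbf x}\Big|\int T_k(\mathbf b,\mathbf x')\,(\hat P_{\mathbf x}-P_{\mathbf x})(d\mathbf x')\Big|.
$$

**Lemma 2.** *If $e_H(\hat P)\le2H^{-6}$, then for every strategy $\mathbf B$ and $n\ge2$,*
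$$
\log S_n(\mathbf B)-\log S_n(\mathbf B^{H,\hat P})\le n\Big(\frac\kappa H+\frac C{H^2}\Big)+CH+I_n,
$$
*where $\mathbb EI_n=0$ and $\mathbb P\{I_n>C\sqrt{nH\log n}\}\le n^{-2}$.*

*Proof.* Write $e=e_H(\hat P)$. By induction on $k\le H$, the objectives in (2) for $P$ and $\hat P$ differ by at most $ke$, and so do $F_k$ and $\hat F_k$. With $k$ steps to go, the expert's choice is therefore within $2ke$ of the true maximum.

Let $\tau=1+iH$. For any strategy, (2) shows that
$$\log S_t+F_{\tau+H-t}(\mathbf b_t\circ\mathbf X_t,\mathbf X_t),\qquad \tau\le t\le\tau+H,$$
is a supermartingale. Its last value is $G$ of the final holdings. For the expert, its total conditional expected decrease is at most $2H^2e\le4H^{-4}$. Thus no continuation from the expert's position at time $\tau$ improves the conditional expectation of $G$ by more than $4H^{-4}$.

Let $\mathbf Y_t$ and $\mathbf Y'_t$ be the holdings of the expert and of $\mathbf B$. Put $\Phi_t=\Phi(\mathbf Y_t,\mathbf Y'_t)$ and $\mathbf Y^*=e^{-\Phi_\tau}\mathbf Y'_{\tau+H}$. By (1), the holdings $\mathbf Y_\tau$ can finance a pool of $1-\lambda$ times the expert and $\lambda e^{-\Phi_\tau}$ times $\mathbf B$. As in Remark 1, this pool ends with $(1-\lambda)\mathbf Y_{\tau+H}+\lambda\mathbf Y^*$ times a factor of at least one. Therefore
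$$
\mathbb E\{G((1-\lambda)\mathbf Y_{\tau+H}+\lambda\mathbf Y^*)-G(\mathbf Y_{\tau+H})\mid\mathbf X_1^\tau\}\le4H^{-4}.
$$

Each period multiplies wealth by a factor in $[\theta a_1,a_2]$, so $|\mathbf Y^*|\le e^{CH}|\mathbf Y_{\tau+H}|$. Also $\Phi(\mathbf Y_{\tau+H},\mathbf Y^*)=\Phi_{\tau+H}-\Phi_\tau$. Lemma 1 with $\lambda=H^{-3}/2$ gives
$$
\mathbb E\{\Phi_{\tau+H}-\Phi_\tau\mid\mathbf X_1^\tau\}\le\kappa+C/H .
$$

By (4), $\Phi_1\le C$, the process $\Phi_t$ changes by at most $CH$ within a block, and $\Phi_n$ bounds the difference of log-wealths. Sum over the at most $n/H$ complete blocks, and let $I_n$ be the sum of the centred increments. The Hoeffding–Azuma inequality gives the tail bound. ∎

A Feller kernel on $K$ satisfies $W(P_{\mathbf x},P_{\mathbf x'})\le\omega(\|\mathbf x-\mathbf x'\|)$ for some continuous, concave, increasing $\omega$ with $\omega(0)=0$ and $\omega(u)\ge u$. Let $\omega^i$ denote the $i$-th iterate of $\omega$.

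**Lemma 3.** *Let $N\ge2$, and suppose that a random element $g$ of $\mathcal G_{N,r}$ satisfies*
$$W(\text{law of }g(\mathbf x),P_{\mathbf x})\le\epsilon\quad\text{for all }\mathbf x.$$
*If $H\ge C$ and*
$$\omega^H(\epsilon)\le H^{-8},\tag{6}$$
*then some $(N,r,m)$-model with $m\le CH^{15}\log N$ has $e_H(\hat P)\le2H^{-6}$.*

*Proof.* We claim that $T_k(\mathbf b,\cdot)$ has the concave modulus of continuity $\Omega_k(u)=C\sum_{i=0}^{k-1}\omega^i(u)$. This is clear for $k=1$. If it holds for $k$, Jensen's inequality applied to an optimal coupling shows that $F_k(\mathbf a,\cdot)$ has modulus $\Omega_k(\omega(u))$. By Remark 3, $T_{k+1}(\mathbf b,\cdot)$ then has modulus $Cu+\Omega_k(\omega(u))=\Omega_{k+1}(u)$.

The same coupling argument and (6) give, for $k\le H$,
$$
\Big|\mathbb E\,T_k(\mathbf b,g(\mathbf x))-\int T_k(\mathbf b,\cdot)\,dP_{\mathbf x}\Big|\le\Omega_H(\epsilon)\le CH\omega^H(\epsilon)\le H^{-6}.
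$$

Draw independent copies $g_1,\dots,g_m$ of $g$. For fixed $(k,\mathbf b,\mathbf x)$, the average of $T_k(\mathbf b,g_i(\mathbf x))$ differs from its mean by more than $H^{-6}/2$ with probability at most $2\exp(-mH^{-14}/C)$.

The maps are constant on subcells. Take a union bound over $k\le H$, the $N^{rd}$ subcells, and an $H^{-7}$-net of $\Delta_d$ with at most $CH^{7d}$ points. For $m=\lceil CH^{14}\log(HN)\rceil$, some realization has no such deviation. By Remark 3, passing from the net to all $\mathbf b$ adds at most $CH^{-7}\le H^{-6}/2$. ∎

For large $N$, a random map $g$ as in Lemma 3 is obtained as follows.

- For any Feller kernel, take $r=1$. On each cell, let $g$ be a sample from the kernel at the centre, rounded and projected onto $K$. This gives $\epsilon=2\omega(C/N)$.
- For $\mathcal P_s$ with $s>1$, take $r=\lceil s\rceil$. On each cell, round the coefficients of the Taylor polynomial of $f$ of degree $r-1$ at the centre. The Taylor remainder is at most $CN^{-s}$. Rounding, and replacing $\mathbf x$ by $[\mathbf x]$, add at most $CN^{-r}$.

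In particular, $\epsilon=CN^{-s}$ is available in every $\mathcal P_s$. The model in Lemma 3 is nonrandom, and by (3) its expert has $\log(1/\pi)\le CH^{15}N^d\log^2N$. Remark 1 and Lemma 2 show that, for large $H$ and $N$ satisfying (6),
$$
\mathrm{Loss}_n(\tilde{\mathbf B},\mathbf B)\le\frac\kappa H+\frac C{H^2}+\frac{CH^{15}N^d\log^2N}n+\frac{I_n}n.\tag{7}
$$
Here $H$ and $N$ may depend on $n$. By the Borel–Cantelli lemma, almost surely $I_n\le C\sqrt{nH\log n}$ for all large $n$.

**Proof of Theorem 1.** Fix a large $H$. Since $\omega^H$ is continuous at $0$, condition (6) holds for some fixed $N$. By (7), the upper limit of the loss is almost surely at most $\kappa/H+C/H^2$. Let $H\to\infty$. ∎

**Proof of Theorem 2.** Fix $0<\alpha<1$ and take
$$H=\lfloor(1-\alpha)h_n\rfloor,\qquad N=\lfloor n^{1/d}(\log n)^{-20}\rfloor .$$
Then $\epsilon=n^{-s/d+o(1)}$. If $s\ge1$, take $\omega(u)=Lu$, so that
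$$\omega^H(\epsilon)=L^H\epsilon\le n^{-\alpha s/d+o(1)}.$$
If $s<1$, take $\omega(u)=Mu^s+u$, which is at most $(M+1)u^s$ on $[0,1]$. Since $s^H\ge(\log n)^{\alpha-1}$, induction gives, for large $n$,
$$
\omega^H(\epsilon)\le(M+1)^{1/(1-s)}\epsilon^{s^H}\le C\exp\{-(\log n)^\alpha/C\}.
$$

In both cases (6) holds for all large $n$, uniformly over the class. The second and third terms of (7) are $o(1/h_n)$. The last term has mean zero, and its positive part is $o(1/h_n)$ almost surely. Both assertions follow with $\kappa/(1-\alpha)$ in place of $\kappa$. Let $\alpha\to0$. ∎

**Proof of Remark 6.** In the first case take $\omega(u)=u$. In the second, $|T_k|\le CH$ and (2) show directly that $T_k(\mathbf b,\cdot)$ is $CH$-Lipschitz for $k\le H$. In both cases $\epsilon\le C/N$, and the proof of Lemma 3 works once $\epsilon\le H^{-8}$. Apply (7) with $H=\lfloor n^{1/(8d+17)}\rfloor$ and $N=\lceil CH^8\rceil$. ∎

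### 6.2 The hard markets

The markets proceed in rounds. In each round one asset, called its *label*, rises by $\theta^{-2}$ relative to the others and then falls by the factor $\theta$. An informed investor moves to the next label at the peak. The learner sees that label shortly afterwards, when the cheap opportunity to move has passed. To keep the dynamics smooth, the label first appears as a tiny displacement, which needs about $h_n$ periods to grow.

If $s<1$, put $L=2$ in this construction. The *diagonal* is the line spanned by $\mathbf e=\mathbf 1/\sqrt d$, and $\bar{\mathbf c}$ denotes the orthogonal projection of $\mathbf c$ onto it.

*Step 1: the sites.* Take an integer $J$. For $1\le j\le d$ and $1\le i\le3J$, let $\mathbf x_{j,i}$ be $\mathbf 1$ with its $j$-th component replaced by $\theta^{-1/J}$ if $i\le2J$, and by $\theta^{1/J}$ otherwise. Choose distinct diagonal points $\mathbf u_{j,i}\ne\mathbf 1$. Let $\mathbf v_{j,i}$ be the multiple of $\mathbf x_{j,i}$ with $\bar{\mathbf v}_{j,i}=\mathbf u_{j,i}$. If $J$ is large and the $\mathbf u_{j,i}$ are close to $\mathbf 1$, all these points are interior to $K$.

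For a small $\rho'>0$, choose $\rho$ and distinct $\rho_1,\dots,\rho_d$ with
$$\frac{2\rho'}{L+1}<\rho<\rho',\qquad\frac{2L\rho'}{L+1}<\rho_j<L\rho,$$
and put $\mathbf u_{j,0}=\mathbf 1+\rho_j\mathbf e$. All the points $\mathbf u_{j,i}$ and $\mathbf v_{j,i}$ are called *sites*. For distinct sites $\mathbf c,\mathbf c'$ and $\|\boldsymbol\zeta\|\le\rho'$,
$$
\|\bar{\mathbf c}-\bar{\mathbf c}'\|<L\|\mathbf c-\mathbf c'\|,\qquad
\|\mathbf 1+L\boldsymbol\zeta-\bar{\mathbf c}\|<L\|\mathbf 1+\boldsymbol\zeta-\mathbf c\|.\tag{8}
$$
The first inequality holds because $L>1$. For sites with $i\ge1$, the second holds at $\boldsymbol\zeta=0$, and hence for small $\rho'$. For $\mathbf c=\mathbf u_{j,0}$, it follows from
$$
L^2\|\boldsymbol\zeta-\rho_j\mathbf e\|^2-\|L\boldsymbol\zeta-\rho_j\mathbf e\|^2=(L-1)\rho_j\big[(L+1)\rho_j-2L\langle\boldsymbol\zeta,\mathbf e\rangle\big]>0 .
$$

*Step 2: the map $f_0$.* Choose a small $\eta\in(0,1)$ with $\rho_j+\eta<L\rho$ for all $j$. Consider the assignments
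$$
\mathbf 1+\boldsymbol\zeta\mapsto\mathbf 1+L\boldsymbol\zeta\quad(\|\boldsymbol\zeta\|\le\rho'),\qquad
\mathbf c+\mathbf z\mapsto\bar{\mathbf c}+\mathbf z\quad(\mathbf c\text{ a site},\ \|\mathbf z\|\le4\eta).
$$
By (8) and compactness, for small $\eta$ they define an $L$-Lipschitz map from a union of disjoint balls in $K$ into $K$.

Extend this map by Kirszbraun's theorem and project onto $K$. Then convolve with a smooth symmetric probability density supported in a ball of radius less than $\min\{\eta,\rho'-\rho\}$. Such a convolution preserves affine maps. We obtain a smooth $L$-Lipschitz map $f_0:K\to K$ that obeys the same formulas for $\|\boldsymbol\zeta\|\le\rho$ and $\|\mathbf z\|\le3\eta$.

For $\|\boldsymbol\zeta\|\le\rho$, put
$$\Lambda(\boldsymbol\zeta)=L\boldsymbol\zeta\quad(s\ge1),\qquad \Lambda(\boldsymbol\zeta)=L(\rho/\|\boldsymbol\zeta\|)^{1-s}\boldsymbol\zeta\quad(s<1),$$
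with $\Lambda(0)=0$. If $s<1$, redefine $f_0(\mathbf 1+\boldsymbol\zeta)=\mathbf 1+\Lambda(\boldsymbol\zeta)$ on this ball. The two definitions agree on the boundary, so $f_0$ is then $s$-Hölder.

In both cases $\Lambda^{-1}$ maps the ball of radius $L\rho$ onto the ball of radius $\rho$. It multiplies each nonzero vector by a factor in $(0,1/L]$. Let $\ell(\delta)$ be the least $\ell\ge1$ for which $\Lambda^{-\ell}$ maps the ball of radius $L\rho$ into the ball of radius $\delta^s$. The image has radius $\rho L^{1-\ell}$ if $s\ge1$, and $\rho L^{-(s^{-1}+\dots+s^{-(\ell-1)})}$ if $s<1$. Hence, as $\delta\to0$,
$$
\ell(\delta)=\frac{s\log(1/\delta)}{\log L}+O(1)\quad(s\ge1),\qquad
\ell(\delta)=\frac{\log\log(1/\delta)}{\log(1/s)}+O(1)\quad(s<1).\tag{9}
$$

*Step 3: the addresses.* For each $i\ge1$, divide the cube $\eta d^{-1/2}[\frac1{i+1},\frac1i]^d$ into $\lceil2^{i/d}\rceil^d$ congruent subcubes. For $2^{i-1}\le k<2^i$, let the *addresses* $\mathbf z_k$ be centres of distinct subcubes. Let $\delta_k$ be one fifth of the side length of these subcubes.

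Then $\|\mathbf z_k\|\le\eta$ and $\mathbf z_k\to0$. The balls of radius $2\delta_k$ around the addresses are disjoint. Since $\log(1/\delta_k)\sim d^{-1}\log k$, formula (9) gives
$$\ell(\delta_k)\sim h_k.\tag{10}$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Given vectors with $\|\boldsymbol\zeta_k\|\le\min\{\rho,\delta_k^s\}$, put
$$\phi(\mathbf z)=\sum_k\chi\big((\mathbf z-\mathbf z_k)/\delta_k\big)\,\boldsymbol\zeta_k .$$
Each term has $C^s$ norm at most $C$, and the supports are disjoint. The series converges uniformly together with its derivatives of order less than $s$. Any two points involve at most two terms, so $\phi$ has $C^s$ norm at most $2C$.

*Step 4: the kernel.* Let $f_1=f_0$ outside the balls of radius $2\eta$ around the points $\mathbf u_{j,i}$. On these balls put
$$
f_1(\mathbf u_{j,i}+\mathbf z)=(1-\chi(\mathbf z/\eta))(\mathbf u_{j,i}+\mathbf z)+\chi(\mathbf z/\eta)\cdot
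\begin{cases}\mathbf v_{j,i+1}+\mathbf z,&i<3J,\\ \mathbf 1+\phi(\mathbf z),&i=3J.\end{cases}\tag{11}
$$
The market applies $f_1$ with probability $p$, and $f_0$ otherwise. Both maps take values in $K$. Their $C^s$ norms are bounded independently of the $\boldsymbol\zeta_k$.

If $s\ge1$, let $L_1$ be a corresponding uniform bound on the Lipschitz constant of $f_1$. Fix $p\in(0,1)$ with $1-p+pL_1\le L$. On the balls in (11), $f_0$ is the identity, so the kernel is $L$-Lipschitz on each of them. Outside these balls it is $L$-Lipschitz because $f_1=f_0$. Splitting a segment at the boundaries of the balls gives the same bound on all of $K$. Thus, for every $s$, the market belongs to $\mathcal P_s$ when $M$ is large.

Given labels $\sigma_0,\sigma_1,\ldots\in\{1,\dots,d\}$, we use two versions of this market.

**Market A.** Put $\boldsymbol\zeta_k=\Lambda^{-\ell(\delta_k)}(\rho_{\sigma_k}\mathbf e+\mathbf z_{k+1})$ and $\mathbf X_1=\mathbf u_{\sigma_0,0}+\mathbf z_1$. Round $k+1$ has label $j=\sigma_k$ and starts at $\mathbf 1+\boldsymbol\zeta_k$. After a *quiet phase* of $\ell(\delta_k)$ periods it enters its *active phase*, in which $\mathbf X_t-\mathbf z_{k+1}$ runs through
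$$\mathbf u_{j,0},\ \mathbf v_{j,1},\ \mathbf u_{j,1},\ \dots,\ \mathbf v_{j,3J},\ \mathbf u_{j,3J}.$$
The process spends one period at each $\mathbf v$, and a geometric time of mean $1/p$ at each $\mathbf u$. The first round has only an active phase.

**Market B**, for a given $n$. Put $\ell=\max_{n<k\le2n}\ell(\delta_k)$, so that $\ell\sim h_n$ by (10). Let $\boldsymbol\zeta_k=\Lambda^{-\ell}(\rho_{\sigma_k}\mathbf e)$ for $n<k\le2n$, and $\boldsymbol\zeta_k=0$ otherwise.

In (11), for $i=0$, replace $\mathbf v_{j,1}+\mathbf z$ by $\mathbf v_{j,1}+\mathbf z_k$, where $k$ is drawn afresh, uniformly from $\{n+1,\dots,2n\}$. The bounds of Step 4 hold uniformly for these random maps too. Each round now draws its address $\mathbf z_k$ on leaving $\mathbf u_{j,0}$, and the following round has label $\sigma_k$.

### 6.3 Lower bounds

The *schedule* records the position within the round, the current address, and the index $k$ of the label $\sigma_k$ in use. Its law does not depend on the labels. In Market B it is a finite irreducible chain, which we start in equilibrium. This makes Market B stationary and ergodic. The states $\mathbf u_{j,0}$ then have total probability at least $1/(\ell+C)$, which justifies Remark 5.

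Put $\tilde{\mathbf x}_t=\mathbf x_{j,i}$ in a period spent at $\mathbf v_{j,i}$, and $\tilde{\mathbf x}_t=\mathbf 1$ in all other periods. There are scalars $\mu_t>0$, determined by the schedule and the current label, such that
$$
\big|\log X_t^{(l)}-\log(\mu_t\tilde x_t^{(l)})\big|\le\varepsilon_t,\qquad l=1,\dots,d.\tag{12}
$$
With current address $\mathbf z$, we can take $\varepsilon_t=C\|\mathbf z\|$ in the active phase, and $\varepsilon_t=CL^{-i}\|\mathbf z\|$ at $i$ periods before that phase. In Market B, put $\mathbf z=0$ until the address is drawn.

Call a round *fresh* if the index of its label has not been used by an earlier observed round. Let $R_t$ count the rounds that begin in periods $2,\dots,t$, and let $R'_t$ count the fresh ones among them.

**Lemma 4.** *Let the labels be independent and uniform on $\{1,\dots,d'\}$, where $2\le d'\le d$, and independent of the schedule. Put $D'=d'/(1+(d'-1)\theta)$. There is a strategy $\mathbf B^\sigma$, depending on the labels, with the following property. For every strategy $\hat{\mathbf B}$ not depending on them,*
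$$
\log\frac{S_n(\mathbf B^\sigma)}{S_n(\hat{\mathbf B})}\ge R'_n\log D'-2\sum_{t\le n}\varepsilon_t-\log Z_n-C,\tag{13}
$$
*where $\{Z_n\}$ is a positive supermartingale with $Z_1\le C$.*

*Proof.* The *peak* of a round with label $j$ is the period spent at $\mathbf v_{j,2J}$. After period $t$, the strategy $\mathbf B^\sigma$ puts all its capital into the asset that is the label of the next peak. Once the labels are known, $\mathbf X_t$ determines this asset. The first portfolio is arbitrary.

Consider its wealth under the returns $\tilde{\mathbf x}_t$, from one peak to the next. If the two labels differ, the investor pays the cost factor $\theta$ and avoids the decline. If they agree, the investor pays nothing and suffers the decline $\theta$. In both cases a rise of $\theta^{-2}$ follows. The incomplete stretches at both ends contribute bounded factors. By (12),
$$
\log S_n(\mathbf B^\sigma)\ge R_n\log(1/\theta)+\sum_{t\le n}(\log\mu_t-\varepsilon_t)-C.\tag{14}
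$$

We bound the learner's wealth with shadow prices. In a round with label $j$, let $\Pi_t$ be the product of $x_{j,i}^{(j)}$ over the sites $\mathbf v_{j,i}$ up to and including the current position. This product starts at $1$, stays in $[1,\theta^{-2}]$, and ends at $1/\theta$. Put
$$q_t^{(j)}=\frac1{\theta\Pi_t},\qquad q_t^{(l)}=1\quad(l\ne j).$$
Since $q_t^{(j)}\in[\theta,1/\theta]$, the vector $\mathbf q_t$ is a multiple of an element of $Q$. Let $\hat{\mathbf Y}_t$ be the learner's holdings, and define
$$
Z_t=\theta^{R_t}(D')^{R'_t}\,\langle\mathbf q_t,\hat{\mathbf Y}_t\rangle\prod_{i\le t}\mu_i^{-1}e^{-\varepsilon_i}.
$$

Let $\mathcal F_t$ be generated by the whole schedule and the labels used up to time $t$. The learner's holdings $\mathbf y$ after trading at time $t$ are $\mathcal F_t$-measurable. By (1) and (12),
$$
\langle\mathbf q_t,\mathbf y\rangle\le\langle\mathbf q_t,\hat{\mathbf Y}_t\rangle,\qquad
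\hat Y_{t+1}^{(l)}\le\mu_{t+1}e^{\varepsilon_{t+1}}\tilde x_{t+1}^{(l)}y^{(l)}.
$$
Within a round, $q_{t+1}^{(l)}\tilde x_{t+1}^{(l)}=q_t^{(l)}$ for every $l$, so $Z_{t+1}\le Z_t$.

If a round begins at $t+1$, then $\mathbf q_t=\tilde{\mathbf x}_{t+1}=\mathbf 1$ and $q_{t+1}^{(l)}\le1/\theta$. If the round is not fresh, this again gives $Z_{t+1}\le Z_t$. If it is fresh, its label is uniform given $\mathcal F_t$, and
$$
\mathbb E\{q_{t+1}^{(l)}\mid\mathcal F_t\}\le\frac{d'-1+1/\theta}{d'}=\frac1{\theta D'}\quad\text{for every }l.
$$
Hence $\{Z_t\}$ is a supermartingale, and $Z_1\le C$ by (12). Finally, $S_n(\hat{\mathbf B})\le\langle\mathbf q_n,\hat{\mathbf Y}_n\rangle/\theta$. Together with (14), this gives (13). ∎

**Proof of Theorem 3.** Apply Lemma 4 with $d'=d$, so that $\log D'=\kappa$.

In Market A every round is fresh. The lengths of the active phases are i.i.d. with finite mean. By (10) and the strong law of large numbers, the first $k$ rounds last $(1+o(1))kh_k$ periods. Therefore $R'_n\sim n/h_n$ almost surely. Since $\mathbf z_k\to0$, the strong law also gives $\sum_{t\le n}\varepsilon_t=o(R'_n)$. A positive supermartingale is almost surely bounded, so (13) yields
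$$\liminf_{n\to\infty}h_n\,\mathrm{Loss}_n(\hat{\mathbf B},\mathbf B^\sigma)\ge\kappa\quad\text{a.s.}$$
By Fubini's theorem, this holds almost surely for some fixed sequence of labels. This proves the first assertion.

In Market B the mean length of a round is $\ell+O(1)$. By stationarity, a round begins at any given time with probability $1/(\ell+O(1))$. The addresses of the rounds are independent, uniform on $n$ values, and independent of the timing. At most $n/\ell+2$ rounds meet the first $n$ periods. Hence a round beginning in these periods fails to be fresh with conditional probability at most $1/\ell+2/n$. It follows that
$$
\mathbb ER'_n\sim\frac n{h_n},\qquad \mathbb E\sum_{t\le n}\varepsilon_t\le\frac{Cn}\ell\max_{k>n}\|\mathbf z_k\|=o\Big(\frac n{h_n}\Big).
$$

By Jensen's inequality, $\mathbb E\log Z_n\le C$. So (13) shows that the expected loss, averaged over the labels, is at least $(\kappa-o(1))/h_n$, uniformly in $\hat{\mathbf B}$. Some fixed choice of labels attains at least this average, and the corresponding market is stationary and ergodic. Theorem 2 supplies the matching upper bound. ∎

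**Proof of Theorem 4.** Keep the sites and $\eta$ constructed for $L=2$. Use labels in $\{1,2\}$, take $p=1/2$, and use the new addresses $\mathbf z_k=2^{-k}\eta\,\mathbf e$.

We first define the two maps on a countable set. Both send
$$
\mathbf 1+\mathbf z_k\mapsto\mathbf u_{1,0}+\mathbf z_k,\qquad
\mathbf 1-\mathbf z_k\mapsto\mathbf u_{2,0}+\mathbf z_k,\qquad
\mathbf v_{j,i}+\mathbf z_k\mapsto\mathbf u_{j,i}+\mathbf z_k .
$$
The map $f_0$ fixes $\mathbf u_{j,i}+\mathbf z_k$. The map $f_1$ sends this point to $\mathbf v_{j,i+1}+\mathbf z_k$ if $i<3J$. If $i=3J$, it sends the point to $\mathbf 1+\mathbf z_{k+1}$ when $\sigma_k=1$, and to $\mathbf 1-\mathbf z_{k+1}$ when $\sigma_k=2$.

The domain consists of finitely many separated clusters. The points $\mathbf 1+\mathbf z_k$ and $\mathbf 1-\mathbf z_k$ lie on opposite sides of the threshold. For $k\ne k'$,
$$\|\mathbf z_{k+1}\|+\|\mathbf z_{k'+1}\|\le\tfrac32\|\mathbf z_k-\mathbf z_{k'}\|.$$
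Consequently both maps are Lipschitz on each side of the threshold, uniformly in the labels. Extend them separately on the two sides by Kirszbraun's theorem, and project onto $K$. Start at $\mathbf u_{\sigma_0,0}+\mathbf z_1$. The resulting market belongs to $\mathcal T$ for large $M$.

Its rounds are those of Market A, except that each quiet phase is a single period on the diagonal. Thus (12) and the proof of Lemma 4 apply with $d'=2$. All rounds are fresh. After the first, their lengths are i.i.d. with a finite mean $\nu$. Therefore $R'_n\sim n/\nu$ and $\sum_{t\le n}\varepsilon_t=o(n)$ almost surely. Inequality (13) and Fubini's theorem prove the claim with
$$c=\frac1\nu\log\frac2{1+\theta}>0.$$
∎
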